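# When Optimal Sparse Autoencoders of Slowly Varying Textures Are Gabor Filter Banks

Claude

*Autonomous unpublished manuscript*

## Abstract

Why does making an image code sparse turn its filters into Gabor functions? We answer this for the perfectly reconstructing ReLU sparse autoencoder, applied to images that are Gaussian given a random local spectrum, in the limit where that spectrum varies slowly from pixel to pixel. Call such an ensemble *distinguishable* if, outside a null set, different position–frequency pairs have different relative amplitude fluctuations. We prove three results about global optima.

First, for distinguishable ensembles, all but a vanishing share of neurons become localised, oriented and bandpass, whether the code is complete or overcomplete. Second, suppose also that the ensemble is smooth, its Fisher information is nondegenerate almost everywhere, and the overcompleteness tends to infinity, however slowly. Then all but a vanishing share of neurons converge to Gabor functions, whose Gaussian envelopes are determined by the Fisher information. Third, without distinguishability there are non-localised codes that match the optimal loss to first order, and with bounded overcompleteness these Gabor functions are never reached. In this limit, the cost of firing reduces to the uncertainty principle.

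## 1 Introduction

Simple cells in visual cortex are well fitted by Gabor functions: sinusoids under a Gaussian envelope (Jones & Palmer, 1987). There are two classical explanations. One notes that Gabor functions minimise the joint uncertainty in position and frequency (Gabor, 1946; Daugman, 1985). This gives the exact shape, but does not say why a neuron should minimise uncertainty. The other optimises a sparse code for natural images and finds similar filters (Olshausen & Field, 1996; Bell & Sejnowski, 1997). This has a clear rationale, but reaches the shape by simulation.

Dorrell et al. (2026), building on Sengupta et al. (2018), showed that many efficient coding problems become convex when neurons are plentiful. Their list includes the sparse autoencoder. They point out that the conditions under which sparse coding yields Gabor filters are unknown, and suggest convexity as a way in.

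Here we follow that suggestion, and derive the first explanation from the second. In section 2 we define a nonparametric family of images, in which contrast, orientation and scale fluctuate randomly from place to place. Nothing in it has a Gaussian envelope. We then study autoencoders with unconstrained weights and biases, in the limit of slow variation.

First, in section 3, we give a condition on the ensemble under which optimal filters are localised, oriented and bandpass. This result allows sharp boundaries between textures, and also covers independent component analysis (ICA) with a Laplace prior.

Second, in section 4, we find the optimal loss for smooth ensembles to first order in the rate of variation. Under the same condition and a nondegeneracy assumption, we show that highly overcomplete optima consist of Gabor functions, and we compute their shape.

Finally, in section 5, we show that the condition on the ensemble and the growing overcompleteness are both needed, in senses made precise there.

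In sum, for this family of images we determine when Gabor filters appear and which ones. All proofs are in the appendices.

## 2 Sparse Autoencoding of Textures

### 2.1 A Motivating Example

We begin with an informal argument. Imagine patches of grass, bark and gravel, each of which looks like Gaussian noise with its own spectrum. Given the layout, the output of a filter is Gaussian. Its variance is roughly an average of the local power, over the positions and frequencies that the filter covers.

The mean firing rate is proportional to the square root of this variance. Since the square root is concave, averaging over powers that fluctuate differently is costly. Each filter should therefore cover a small region of position–frequency space. For a small region the cost is quadratic in its extent, and a quadratic cost in position and frequency is minimised by a Gabor function.

A proof must also handle the population: the filters must jointly reconstruct the image, and all other arrangements must be excluded.

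### 2.2 The Problem and the Images

Images have $N=n^d$ pixels $p\in\mathbb Z_n^d$. Take $d=2$ for pictures and $d=1$ for sounds.

**Problem 1 (Sparse Autoencoding).** Given a random image $y\in\mathbb R^N$, choose at most $K$ neurons, with filters $w_j\in\mathbb R^N$, decoders $u_j\in\mathbb R^N$ and biases $b_j$, and an output bias $b_{\rm out}$, to minimise
$$L=\sum_j\|u_j\|\,\mathbb E z_j\quad\text{s.t.}\quad z_j=\mathrm{ReLU}(w_j^Ty+b_j),\qquad y=\sum_ju_jz_j+b_{\rm out}\ \text{ a.s.}$$

Rescaling each neuron shows that this is equivalent to minimising $\sum_j(\mathbb Ez_j)^2+\lambda\sum_j\|u_j\|^2$. That is the combination C1, C3, C5, O2, O4 of Dorrell et al. (2026).

We call a feasible network a *code*. A *complete* code has $2N$ neurons, one ON–OFF pair per dimension. Statements about a *random neuron* refer to a neuron drawn with probability equal to its share of $L$.

Put $h=2\pi/n$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. *Phase space* is $\mathcal Z=\mathbb T^d\times\mathbb T^d$, with normalised Lebesgue measure $d\zeta$. A point $\zeta=(x,\xi)$ consists of a position, with pixel $p$ at $x=hp$, and a frequency. Real filters cannot separate $\zeta$ from its reflection $\bar\zeta=(x,-\xi)$.

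**Definition 1 (Texture Ensemble).** Let $k(x,r)$, for $x\in\mathbb T^d$ and $r\in\mathbb Z^d$, be a jointly measurable random real kernel whose law does not depend on $n$. Let $g$ be independent standard Gaussian white noise on $\mathbb Z_n^d$. The image and its local amplitude spectrum are
$$y(p)=\sum_rk(hp,r)\,g(p-r),\qquad a(x,\xi)=\sum_rk(x,r)e^{ir\cdot\xi}.$$
We assume that:

- $k$ is even in $r$ and mean-square continuous in $x$;
- $\sum_r\sup|k(\cdot,r)|<\infty$, with the supremum over positions and outcomes;
- $a\ge a_0$ for a constant $a_0>0$;
- the law of $y$ has full support for large $n$.

The ensemble is *smooth* if each derivative of $a$ is bounded by a deterministic constant. Full support is then automatic.

These are locally stationary processes (Priestley, 1965) with a random spectrum, and hence Gaussian scale mixtures in the spirit of Wainwright & Simoncelli (2000). All limits are $n\to\infty$. Write
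$$m=\mathbb Ea,\qquad s=a/m,\qquad d\pi=\frac{m\,d\zeta}{\int m\,d\zeta}.$$
Thus $s(\zeta)$ is the relative amplitude, a positive random variable with mean one.

Write $y=A^Tg$, where the matrix $A$ depends on $k$. Let $L_0=\sqrt{2/\pi}\,\|\mathbb EA\|_*$, where $\|\cdot\|_*$ is the nuclear norm. Appendix B shows that $L\ge L_0$ for every code, and that optimal codes exist when $K\ge 2N$. We measure a code by its *excess*, $\mathcal E=L/L_0-1$.

## 3 When Is the Optimal Code Localised?

A filter gains nothing by separating two points whose amplitudes always rise and fall together. This suggests the following condition.

**Definition 2 (Distinguishability).** An ensemble is *distinguishable* if there is a set of full measure in $\mathcal Z$ within which $s(\zeta)=s(\zeta')$ almost surely implies $\zeta'\in\{\zeta,\bar\zeta\}$.

Using the unitary Fourier transform $\mathcal F$ and torus distances, define the spread of a vector $v$ about $\zeta=(x,\xi)$ by
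$$\|v\|^2\Delta(v,\zeta)^2=\sum_p|v(p)|^2|hp-x|^2+\sum_\eta|\mathcal Fv(\eta)|^2\min_\pm|\eta\pm\xi|^2 .$$
A sequence of codes is *localised* if there are centres $\zeta_j$ such that, for a random neuron $j$, both $\Delta(w_j,\zeta_j)$ and $\Delta(u_j,\zeta_j)$ tend to zero in probability. Centres are only determined up to reflection, so when discussing their law we reflect them with probability $1/2$.

**Theorem 1 (Distinguishability Implies Localisation).** *For every texture ensemble there are complete codes with $\mathcal E\to0$. If the ensemble is distinguishable, every sequence of codes with $\mathcal E\to0$ is localised, and the centre of a random neuron converges in law to $\pi$. In particular, this holds for all optimal codes at any widths $K_n\ge2N$.*

So a typical filter occupies a vanishing fraction of the image and responds to a single frequency vector, up to sign. It is localised, oriented and bandpass, the three properties reported by Olshausen & Field (1996). Sharp boundaries between textures are allowed, since $k$ need only be continuous in mean square.

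**Corollary 1 (ICA).** *For a distinguishable ensemble, let the invertible matrix $W$ with rows $w_j$ minimise $\sum_j\mathbb E|w_j^Ty|-\log|\det W|$. Then there are centres such that, for uniformly random $j$, $\Delta(w_j,\zeta_j)\to0$ in probability and $\zeta_j$ converges in law to the uniform distribution.*

## 4 When Are the Filters Gabor Functions?

Theorem 1 says nothing about the envelope, which is decided at the next order of the loss.

**The Fisher Metric.** Since $\mathbb Es(\zeta)=1$, the variables $s(\zeta)$ form a family of probability densities indexed by phase space. For a smooth ensemble its Fisher information is
$$G(\zeta)=\mathbb E\left[\frac{\nabla s\,\nabla s^T}{s}\right]=\begin{pmatrix}G_{xx}&G_{x\xi}\\G_{\xi x}&G_{\xi\xi}\end{pmatrix}.$$
Let $J=\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$. The eigenvalues of $JG(\zeta)$ are $\pm i\lambda_1,\dots,\pm i\lambda_d$, with $\lambda_i\ge0$. Put
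$$\kappa(\zeta)=\tfrac12\sum_i\lambda_i,\qquad\bar\kappa=\int\kappa\,d\pi .$$

**Definition 3 (Matched Gabor Functions).** Where $G(\zeta)\succ0$, let $\Gamma(\zeta)$ be the unique complex symmetric matrix with $\operatorname{Re}\Gamma\succ0$ that solves
$$\Gamma G_{\xi\xi}\Gamma-i\,(G_{x\xi}\Gamma+\Gamma G_{\xi x})=G_{xx}.\tag{1}$$
With $p_0=x/h$, the *matched Gabor function* of phase $\theta$ is
$$\gamma_{\zeta,\theta}(p)=\sqrt2\,\Big(\frac{h^d\det\operatorname{Re}\Gamma}{\pi^d}\Big)^{1/4}\operatorname{Re}\exp\Big(-\tfrac h2(p-p_0)^T\Gamma(p-p_0)+i\xi\cdot p+i\theta\Big).$$
Here each pixel is represented by the $p\in\mathbb Z^d$ with $hp-x\in[-\pi,\pi)^d$.

Suppose the law of $s$ is invariant under translations of $x$ and under $x\mapsto-x$. Then $G_{x\xi}=0$, the matrix $\Gamma$ is real, and (1) becomes $\Gamma G_{\xi\xi}\Gamma=G_{xx}$. The filter is then a real Gaussian times a cosine.

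**Theorem 2 (Optimal Filters Are Gabor Functions).** *Let the ensemble be smooth.*

*(a) Every sequence of codes has $\mathcal E\ge h\bar\kappa-o(h)$. If $K_n/N\to\infty$, the optimal codes have $\mathcal E=h\bar\kappa+o(h)$.*

*(b) Suppose also that the ensemble is distinguishable and that $G\succ0$ almost everywhere. Then every sequence of codes with $\mathcal E=h\bar\kappa+o(h)$ is localised. Moreover, its centres and some phases $\theta_j$ can be chosen so that, for a random neuron,*
$$\left\|\frac{w_j}{\|w_j\|}-\gamma_{\zeta_j,\theta_j}\right\|+\left\|\frac{u_j}{\|u_j\|}-\gamma_{\zeta_j,\theta_j}\right\|\to0\quad\text{in probability},\tag{2}$$
*with $\zeta_j$ converging in law to $\pi$.*

We call codes with $\mathcal E=h\bar\kappa+o(h)$ *first-order optimal*.

The theorem requires only a constant factor of spare neurons for any given accuracy. Under the hypotheses of (b), for each $\varepsilon>0$ there is an $R$ with the following property. For all large $n$ and all $K\ge RN$, every optimal code has a share $1-\varepsilon$ of its neurons within $\varepsilon$ of matched Gabor functions. Otherwise we could extract a sequence contradicting the theorem.

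It also separates two roles of the statistics. The mean spectrum $m$ decides how the loss is distributed over phase space. The fluctuations $s$ decide the shape. In one dimension with $G_{x\xi}=0$, the envelope has width $h^{-1/2}(G_{\xi\xi}/G_{xx})^{1/4}$ pixels.

**A Worked Example.** Take $d=2$, any smooth positive even $m(\xi)$, and
$$s=\prod_{i=1,2}\big(1+\alpha\cos(x_i-\vartheta_i)\big)\prod_{r\in\{e_1,e_2,e_1+e_2\}}\big(1+\beta\epsilon_r\cos(r\cdot\xi)\big).$$
The $\vartheta_i$ are uniform angles and the $\epsilon_r$ are fair signs, all independent. Each image has a random contrast profile and a random spectrum.

For $0<\alpha,\beta<1$, the variable $s(\zeta)$ determines $x$ and the three cosines, hence $\xi$ up to sign. Fisher information adds over the independent factors, giving
$$G_{\xi\xi}=\sum_r\frac{\beta^2\sin^2(r\cdot\xi)}{1-\beta^2\cos^2(r\cdot\xi)}\,rr^T,\qquad\Gamma=\big(1-\sqrt{1-\alpha^2}\big)^{1/2}G_{\xi\xi}^{-1/2}.$$
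So Theorem 2(b) applies.

Both kinds of fluctuation matter. Take $m=1$. If $\beta=0<\alpha$, the optimal filters are single pixels. If $\alpha=0<\beta$, they are gratings filling the image. Both statements hold exactly at every $n$ (appendix B).

**Previous Work.** The closest mathematical precedent is the matching of Gabor windows to slowly varying random processes (Kozek et al., 1994; Kozek, 1998). There one assumes a family of time-frequency shifts of one window, and optimises the window for approximate diagonalisation. Mallat et al. (1998) similarly search among local cosine bases. Here the time-frequency structure is itself a conclusion, since we optimise over all networks.

That fluctuating variance makes filter outputs sparse was stressed by Baddeley (1996), and it underlies the separation of nonstationary sources (Pham & Cardoso, 2001). Ingrosso & Goldt (2022) and Lufkin et al. (2024) explain spatial localisation through learning dynamics on non-Gaussian inputs. We know of no earlier derivation of Gaussian envelopes, for a whole population, from a sparsity objective.

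Our tools come from semiclassical analysis (Folland, 1989; Zworski, 2012). The lower bound is in the spirit of Melin's inequality (1971), and the upper bound adapts the frames of Daubechies et al. (1986).

## 5 The Conditions Are Needed

**Theorem 3 (Necessity).**

*(a) If a texture ensemble is not distinguishable, there is a sequence of codes, of unrestricted width, that has $\mathcal E\to0$ and is not localised. If the ensemble is smooth, the sequence can be chosen first-order optimal.*

*(b) Under the hypotheses of Theorem 2(b), no sequence of codes with $\mathcal E\to0$ and $O(N)$ neurons satisfies the conclusion of that theorem. Hence, for widths $K_n\ge2N$, optimal codes satisfy it if and only if $K_n/N\to\infty$.*

For example, delete the factor $r=e_1+e_2$ from the worked example. Mirror-image orientations then fluctuate together, and part (a) applies. Its proof builds filters that superpose the two orientations.

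For analytic ensembles the nondegeneracy assumption is redundant, leaving a single criterion.

**Corollary 2.** *Let the ensemble be smooth, with $\zeta\mapsto s(\zeta)$ real-analytic as a map into $L^2$. Then all first-order optimal sequences of codes satisfy the conclusion of Theorem 2(b) if and only if the ensemble is distinguishable.*

## 6 Discussion

For slowly varying Gaussian textures, sparsity and minimal uncertainty are two views of one objective. Position and frequency enter because the amplitude fluctuates across both, and the Fisher information sets their relative price. Equation (1) thus predicts receptive field shape from fluctuations of the local spectrum, with no dependence on its mean.

**Literature: Convexity and Sparse Codes.** Convexity enters through Lemma 2. After a change of variables, both the loss and the reconstruction constraint are linear in the distribution of neurons, and the mean amplitude supplies a dual bound. With an unrestricted encoder the wide limit is very different: it assigns atoms to individual datapoints (Bach et al., 2008; Dorrell, 2026).

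**Limitation 1: Separation of Scales.** Our filters are about $\sqrt n$ pixels wide and contain many cycles, whereas cortical filters contain few. Natural images have no clean separation of scales, and our theorems are not about them. We give no convergence rates, and we do not determine the envelope when textures have sharp boundaries.

**Limitation 2: Encoder and Optimisation.** We assume a one-layer encoder and perfect reconstruction. Finite reconstruction error, iterative inference in overcomplete dictionaries, and learning dynamics are not covered. Theorem 3(a) concerns near-optimal codes, so higher-order terms might still favour localisation in the exact optimum.

## A Phase-Space Calculus

### A.1 Operators

For a symbol $b(x,\xi)=\sum_rb_r(x)e^{ir\cdot\xi}$, define
$$\mathrm{Op}(b)=\sum_rT_r\,\mathrm{diag}\big(b_r(hp)\big),\qquad T_rv(p)=v(p+r).$$
Then $A=\mathrm{Op}(a)$. The operators $E_{l,r}=\mathrm{Op}(e^{il\cdot x+ir\cdot\xi})$ are unitary and satisfy $E_{l,r}E_{l',r'}=e^{-ihl\cdot r'}E_{l+l',r+r'}$. Summing Fourier series gives the following facts, in operator norm and uniformly on bounded subsets of $C^\infty(\mathcal Z)$.

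- **(A1)** $\mathrm{Op}(b)\mathrm{Op}(b')=\mathrm{Op}(bb')+O(h)$ and $\mathrm{Op}(b)^*=\mathrm{Op}(b^*)+O(h)$.
- **(A2)** $[\mathrm{Op}(b),\mathrm{Op}(b')]=ih\,\mathrm{Op}(\nabla b^TJ\nabla b')+O(h^2)$.
- **(A3)** $\|\mathrm{Op}(b)\|\le\sup\|b\|+o(1)$ and $N^{-1}\mathrm{Tr}\,\mathrm{Op}(b)\to\int b\,d\zeta$.
- **(A4)** The entrywise conjugate of $\mathrm{Op}(b)$ is $\mathrm{Op}(b^\flat)$, where $b^\flat(\zeta)=\overline{b(\bar\zeta)}$.

The norm bound in (A3) also holds for matrix symbols. To prove it, take $c>\sup\|b\|$, write $c^2-b^*b$ as the square of a smooth Hermitian symbol, and use (A1).

**Non-smooth Symbols.** Put $\|b\|_{\mathcal A}=\sum_r\sup_x(\mathbb E|b_r(x)|^2)^{1/2}$. Let $\mathcal A$ be the closure, in this norm, of trigonometric polynomials with square-integrable random coefficients. Then $a\in\mathcal A$, and
$$\big(\mathbb E\|\mathrm{Op}(b)v\|^2\big)^{1/2}\le\|b\|_{\mathcal A}\|v\|\quad\text{for every deterministic }v .$$
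The deterministic elements of $\mathcal A$ form a commutative Banach algebra whose characters are point evaluations. It therefore contains all real powers of $m$.

By density, (A1) and (A3) hold for deterministic symbols in $\mathcal A$, with errors $o(1)$. The product rule also holds when one factor is random, with error $o(1)$ in the norm $\sup_{\|v\|=1}(\mathbb E\|\cdot v\|^2)^{1/2}$.

**Whitening.** Take the polar decomposition $\mathbb EA=\mathrm{Op}(m)=UM$, with $U$ orthogonal and $M$ symmetric positive semidefinite.

Let $H$ be the symmetric part of $\mathrm{Op}(\sqrt m)$. It is bounded below by a positive constant for large $n$, by (A3) applied to a constant minus $\sqrt m$. By (A1), $M^2=H^4+o(1)$. The square root is Lipschitz on matrices bounded below, so
$$M^\alpha=\mathrm{Op}(m^\alpha)+o(1)\quad(\alpha=-1,\tfrac12,1),\qquad U=I+o(1).$$
Define $S=U^TAM^{-1}$. It is uniformly bounded, and
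$$\mathbb ES=I,\qquad\|Aw\|=\|SMw\|,\qquad S=\mathrm{Op}(s)+o(1),$$
the last in the mean-square norm above. For smooth ensembles all these errors are $O(h)$ in operator norm, uniformly over outcomes.

### A.2 The Cost of a Filter

For a real unit vector $v$, put $\Phi(v)=\mathbb E\|Sv\|-1$. For any complex vector $f$, put
$$Q_\zeta(f)=\mathbb E\,\frac{\|(S-s(\zeta))f\|^2}{2s(\zeta)} .$$
Since $S$ is real, $Q_\zeta(f)=Q_\zeta(\operatorname{Re}f)+Q_\zeta(\operatorname{Im}f)$. For $t>0$,
$$\frac{\|(S-t)v\|^2}{2t}=\|Sv\|-v^TSv+\frac{(\|Sv\|-t)^2}{2t}.$$
Take expectations, using $\mathbb Ev^TSv=1$, first with $t=t_v:=\|Sv\|$ and then with $t=s(\zeta)$. This gives
$$0\le\Phi(v)=\mathbb E\,\frac{\|(S-t_v)v\|^2}{2t_v}\le Q_\zeta(v)\quad\text{for every }\zeta,\tag{3}$$
where the ratio is read as zero if $t_v=0$.

### A.3 Limits of Filters

Say that unit vectors $v_n$ *have limit $\mu$* if $v_n^*\mathrm{Op}(b)v_n\to\int b\,d\mu$ for every trigonometric polynomial $b$. By (A1) and Herglotz's theorem, every sequence has a subsequence whose limit is a probability measure.

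For real $v_n$ the limit is reflection invariant. Its marginals are the limits of the position and frequency distributions of $v_n$. Hence $\Delta(v_n,\zeta)\to0$ exactly when $\mu$ is carried by $\{\zeta,\bar\zeta\}$. By density, for $b\in\mathcal A$,
$$v_n^*\mathrm{Op}(b)v_n\to\int b\,d\mu\ \text{ in }L^2,\qquad\mathbb E\|\mathrm{Op}(b)v_n\|^2\to\int\mathbb E|b|^2d\mu.\tag{4}$$

**Lemma 1.** *Let $v_n$ have limit $\mu$.*

*(a) If the $v_n$ are real and $\Phi(v_n)\to0$, then $s(\zeta)$ is the same random variable for all $\zeta\in\operatorname{supp}\mu$.*

*(b) If $\mu$ is carried by $\{\zeta,\bar\zeta\}$ and $\zeta_n\to\zeta$, then $Q_{\zeta_n}(v_n)\to0$. Also $M^\alpha v_n=m(\zeta)^\alpha v_n+o(1)$ for $\alpha=-1,\frac12,1$.*

*Proof.* (a) Put $t_n=\|Sv_n\|$. These are bounded, so (3) gives $\mathbb E\|(S-t_n)v_n\|^2\to0$. Taking the inner product with $v_n$ and using (4) gives $t_n\to t:=\int s\,d\mu$ in $L^2$. By (4) again, $\int\mathbb E|s-t|^2d\mu=0$. Mean-square continuity finishes the proof.

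(b) Apply (4) to $s-s(\zeta)$ and $m^\alpha-m(\zeta)^\alpha$. ∎

## B The Loss and Localisation

### B.1 A Dual Bound

Write $\hat u_j=u_j/\|u_j\|$ and $v_j=Mw_j/\|Mw_j\|$.

**Lemma 2.** *(a) Every code has weights $c_j\ge0$ such that*
$$\sum_jc_j\hat u_jv_j^T=M,\qquad\mathcal E\ge\frac1{\mathrm{Tr}M}\sum_jc_j\Big[\Phi(v_j)+\tfrac12\|\hat u_j-v_j\|^2\Big].\tag{5}$$
*Also $1\le\sum_jc_j/\mathrm{Tr}M\le1+\mathcal E$. The distribution proportional to $c_j$ is within total variation $\mathcal E$ of the loss shares.*

*(b) If real vectors $f_i$ satisfy $\sum_if_if_i^T=M$, there is a code with decoders $\pm f_i$ and $\mathcal E\le\sum_iQ_{\zeta_i}(f_i)/\mathrm{Tr}M$, for any choice of points $\zeta_i$.*

*Proof.* (a) Set $c_j=0$ if $w_j=0$ or $u_j=0$. Group the other neurons by their threshold hyperplane $H$, and rescale them so that $(w_j,b_j)=\pm(w_H,b_H)$.

By full support, reconstruction holds for every $y$, so the derivative of the network cannot jump across $H$. The decoders of the positively oriented neurons therefore sum to some $D_H$, and those of the negatively oriented ones sum to $-D_H$. The group outputs $D_H(w_H^Ty+b_H)$, so $\sum_HD_Hw_H^T=I$.

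Put $\omega_j=\mathbb Ez_j/\mathbb E|w_j^Ty+b_j|$. The two values of $\omega_j$ belonging to a hyperplane sum to one, so $\sum_j\omega_ju_jw_j^T=I$. Multiplying by $M$ gives the first part of (5), with $c_j=\omega_j\|u_j\|\|Mw_j\|$.

The law of $y$ is symmetric, and Gaussian given $k$. Hence
$$\|u_j\|\mathbb Ez_j\ge\omega_j\|u_j\|\,\mathbb E|w_j^Ty|=\sqrt{2/\pi}\;c_j\big(1+\Phi(v_j)\big).$$
Taking the trace in (5) gives $\mathrm{Tr}M=\sum_jc_j(1-\frac12\|\hat u_j-v_j\|^2)$. Since $L_0=\sqrt{2/\pi}\,\mathrm{Tr}M$, the two inequalities follow. Each loss share is at least $c_j/((1+\mathcal E)\sum_ic_i)$, which gives the total variation bound.

(b) Use filters $\pm M^{-1}f_i$, decoders $\pm f_i$ and zero biases. The loss is $\sqrt{2/\pi}\sum_i\|f_i\|^2(1+\Phi(f_i/\|f_i\|))$. Apply (3). ∎

**Existence.** The proof shows that replacing each hyperplane by one unbiased ON–OFF pair does not increase the loss or the width. For such codes we minimise $\sum c_j(1+\Phi(v_j))$ over unit vectors and bounded weights satisfying (5). This is a continuous function on a compact set.

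**Pixels and Gratings.** In the two degenerate examples of section 4, $M=I$ and the matrices $S$ share an orthonormal eigenbasis. So $\mathcal E=0$ is attained. By (3) and (5), each filter of an optimal code is then a common eigenvector of the matrices $S$. These are single pixels when $\beta=0$, and gratings when $\alpha=0$.

### B.2 A Typical Neuron

When $\mathcal E\to0$, Lemma 2 lets us draw the random neuron with probability proportional to $c_j$. We write $\langle\cdot\rangle$ for this average.

**Lemma 3.** *Suppose $\mathcal E\to0$. Every subsequence has a further subsequence along which the random neurons can be coupled so that, almost surely,*
$$\hat u_j-v_j\to0,\qquad\Phi(v_j)\to0,\qquad\Phi(v_j)/h\to\varphi\in[0,\infty],$$
*and $v_j$ has a random limit $\mu$. Moreover $\langle\mu\rangle=\pi$ and $\langle\varphi\rangle\le\liminf\mathcal E/h$ along this subsequence.*

*Proof.* The numbers $\|\hat u_j-v_j\|$, $\Phi(v_j)$, $\Phi(v_j)/h$ and all $v_j^TE_{l,r}v_j$ together take values in a compact metrisable space. Skorokhod's representation theorem gives the coupling. The first two limits are zero by (5), and Fatou's lemma bounds $\langle\varphi\rangle$.

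For a trigonometric polynomial $b$, (5) gives $\mathrm{Tr}(\mathrm{Op}(b)M)=\sum_jc_jv_j^T\mathrm{Op}(b)\hat u_j$. Hence, by (A1) and (A3),
$$\langle v_j^T\mathrm{Op}(b)v_j\rangle=\frac{\mathrm{Tr}(\mathrm{Op}(b)M)}{\mathrm{Tr}M}+o(1)\to\int b\,d\pi .\qquad∎$$

### B.3 Proofs of Theorem 1 and Corollary 1

**A Complete Code.** Cut the image into boxes whose sides have order $\sqrt n$, and take the real Fourier basis on each box. This gives an orthonormal basis $o_i$. A fixed shift multiplies a complex exponential on a box by a phase, up to a boundary error of relative size $o(1)$. So there are centres $\zeta_i$ with $\max_i\Delta(o_i,\zeta_i)\to0$.

By Lemma 1(b) and compactness of $\mathcal Z$, $\max_iQ_{\zeta_i}(M^{1/2}o_i)\to0$. Lemma 2(b) with $f_i=M^{1/2}o_i$ gives complete codes with $\mathcal E\to0$.

**Localisation.** Suppose the ensemble is distinguishable and $\mathcal E\to0$, and apply Lemma 3. Since $\langle\mu\rangle=\pi$, almost surely $\mu$ is carried by the set in Definition 2. By Lemma 1(a), $s$ is constant on its support. Therefore
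$$\mu=\tfrac12(\delta_\zeta+\delta_{\bar\zeta}),\tag{6}$$
where $\zeta$, randomly reflected, has law $\pi$. Lemma 1(b) gives $w_j/\|w_j\|-v_j\to0$, and we already have $\hat u_j-v_j\to0$.

Choose $\zeta_j$ to minimise $\Delta(v_j,\cdot)$. The claims of Theorem 1 then hold along a subsequence of every subsequence, and hence along the whole sequence. ∎

**ICA.** Let $V$ have rows $v_j$, and let $\sigma_i$ be the eigenvalues of $V^TV$, which sum to $N$. After optimising the scale of each row, the objective is a constant plus
$$\sum_j\log\big(1+\Phi(v_j)\big)+\tfrac12\sum_i(\sigma_i-1-\log\sigma_i).$$
All terms are nonnegative, and the choice $v_j=o_j$ makes the total $o(N)$. So at an optimum the mean of $\Phi(v_j)$ tends to zero, and $\|V^TV-I\|_*=o(N)$. The latter gives $N^{-1}\sum_jv_j^T\mathrm{Op}(b)v_j\to\int b\,d\zeta$. The preceding argument now applies, with $d\zeta$ in place of $\pi$. ∎

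## C An Uncertainty Principle for Sparsity

In this appendix the ensemble is smooth.

### C.1 The Harmonic Oscillator

For a function $F(X)$ on $\mathbb R^d$, write
$$\mathbf DF=(XF,-i\nabla F),\qquad q_G(F)=\|G^{1/2}\mathbf DF\|_2^2 .$$
We use the following standard consequence of Williamson's normal form and the metaplectic representation (Folland, 1989, chapter 4). For $G\succ0$, the form $q_G$ is unitarily equivalent to that of $\sum_i\lambda_i(X_i^2-\partial_i^2)$, by a unitary map that preserves centred Gaussians.

So its minimum on unit vectors is $2\kappa$. This eigenvalue is simple, with a positive spectral gap. The minimiser is a Gaussian $F_\Gamma\propto e^{-X^T\Gamma X/2}$, with $\Gamma$ depending continuously on $G$.

Substitution shows that $F_\Gamma$ is an eigenfunction exactly when (1) holds. Two centred Gaussians are never orthogonal, so (1) has only one admissible solution.

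For singular $G$, comparison with $G+\varepsilon I$ gives $\inf q_G\le2\kappa$. In both cases the infimum can be approached within $C_c^\infty$.

Finally, define wave packets by
$$W_\zeta F(p)=h^{d/4}F\big((hp-x)/\sqrt h\big)e^{i\xi\cdot p},$$
with $p$ represented as in Definition 3. Then $\gamma_{\zeta,\theta}=\sqrt2\operatorname{Re}(e^{i\theta}W_\zeta F_{\Gamma(\zeta)})$.

### C.2 The Inequality

**Lemma 4.** *If real unit vectors $v_n$ have limit $\mu$ and $\Phi(v_n)/h\to\varphi<\infty$, then $\varphi\ge\int\kappa\,d\mu$.*

*Proof.* By Lemma 1(a), $s$ equals a single random variable $t$ on $\operatorname{supp}\mu$. The symbols $s^2$ are bounded in $C^\infty$, so $t_n=\|Sv_n\|$ converges to $(\int s^2d\mu)^{1/2}=t$, uniformly outside a null set of outcomes. From (3) and $S=\mathrm{Op}(s)+O(h)$,
$$\mathbb E\big[\|(\mathrm{Op}(s)-t_n)v_n\|^2/t\big]=2h\varphi+o(h).$$

Take finitely many real random variables $e_i$ that are orthonormal for the inner product $\mathbb E[ee'/t]$. Put
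$$\psi_i(\zeta)=\mathbb E[e_is(\zeta)/t],\qquad\tau_{i,n}=\mathbb E[e_it_n/t],\qquad P_i=\mathrm{Op}(\psi_i)-\tau_{i,n}.$$
Bessel's inequality gives
$$\sum_i\|P_iv_n\|^2\le2h\varphi+o(h).\tag{7}$$

Let $\Pi=D\psi\,J\,D\psi^T$, and let $\Omega(\zeta)$ be a smooth real antisymmetric matrix of norm at most one. We may commute $P_i^*$ past $\mathrm{Op}(\Omega_{ik})$ and replace it by $P_i$, with error $O(h)$. That error acts on $P_kv_n=O(\sqrt h)$. So antisymmetry and (A2) give
$$\sum_{i,k}(P_iv_n)^*\mathrm{Op}(\Omega_{ik})P_kv_n=\tfrac12\sum_{i,k}v_n^*\mathrm{Op}(\Omega_{ik})[P_i,P_k]v_n+o(h)=\frac{ih}2\int\sum_{i,k}\Omega_{ik}\Pi_{ik}\,d\mu+o(h).$$
By (A3) and (7), the left side has modulus at most $2h\varphi+o(h)$. Taking $\Omega=\Pi(\Pi^T\Pi+\varepsilon)^{-1/2}$ and letting $\varepsilon\to0$ gives
$$\varphi\ge\tfrac14\int\|\Pi\|_*\,d\mu .$$

The antisymmetric matrix $\Pi$ has the same nonzero eigenvalues as $JD\psi^TD\psi$. Let the $e_i$ exhaust a basis of the closed span of the $s(\zeta)$, which is separable and contains their derivatives. Then $D\psi^TD\psi\to G$ on $\operatorname{supp}\mu$, so $\|\Pi\|_*\to4\kappa$ there. Fatou's lemma completes the proof. ∎

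### C.3 The Case of Equality

**Lemma 5.** *In Lemma 4, suppose that $\mu=\frac12(\delta_{\zeta_0}+\delta_{\bar\zeta_0})$, $G:=G(\zeta_0)\succ0$ and $\varphi=\kappa(\zeta_0)$. Then there are $\zeta_n\to\zeta_0$ and phases $\theta_n$ with $\|v_n-\gamma_{\zeta_n,\theta_n}\|\to0$.*

*Proof.* **Finding the centre.** In (7), take the $e_i$ to be the $2d$ components of $G^{-1/2}\nabla s(\zeta_0)$. Then $D\psi(\zeta_0)=G^{1/2}$ and $\tau_n\to\psi(\zeta_0)$. The inverse function theorem gives $\zeta_n=(x_n,\xi_n)\to\zeta_0$ with $\psi(\zeta_n)=\tau_n$.

The stacked vector $\rho_n=(\mathrm{Op}(\psi)-\tau_n)v_n$ is real by (A4), and $\|\rho_n\|^2\le2h\varphi+o(h)$.

**Changing coordinates.** Let $\eta_n(\zeta)$ have the $2d$ components $(e^{i(\zeta-\zeta_n)_k}-1)/i$. Near $\zeta_0$, the fundamental theorem of calculus gives
$$\psi-\tau_n=B_n'\,(\zeta-\zeta_n),\qquad\eta_n=B_n''\,(\zeta-\zeta_n),$$
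with smooth matrices $B_n'$ close to $G^{1/2}$ and $B_n''$ close to $I$.

Fix $\varepsilon\in(0,1)$. On a small enough ball $V$ about $\zeta_0$, and for large $n$, we therefore have
$$G^{1/2}\eta_n=B_n(\psi-\tau_n),\qquad\|B_n\|\le1+\varepsilon,$$
with $B_n$ bounded in $C^\infty$.

We have $\zeta_0\ne\bar\zeta_0$, because $\nabla_\xi s$ vanishes at fixed points of the reflection. So we may take $V$ disjoint from its reflection. Choose $\chi\in C_c^\infty(V)$ with $0\le\chi\le1=\chi(\zeta_0)$, and put $f_n=\sqrt2\,\mathrm{Op}(\chi)v_n$. By (4) and (A4),
$$\|f_n\|\to1,\qquad v_n=\sqrt2\operatorname{Re}f_n+o(1).$$

By (A1), $\mathrm{Op}(G^{1/2}\eta_n)f_n=\sqrt2\,\mathrm{Op}(\chi B_n)\rho_n+O(h)$. Since $\rho_n$ is real,
$$2\|\mathrm{Op}(\chi B_n)\rho_n\|^2=\|\mathrm{Op}(\chi B_n)\rho_n\|^2+\|\mathrm{Op}((\chi B_n)^\flat)\rho_n\|^2 .$$
The two symbols have disjoint supports. Applying (A3) to the matrix that stacks them gives
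$$\|\mathrm{Op}(G^{1/2}\eta_n)f_n\|^2\le(1+\varepsilon)^2\,2h\varphi+o(h).\tag{8}$$

**Passing to the continuum.** Write $f_n=W_{\zeta_n}F_n$. Here $F_n$ is constant on cubes of side $\sqrt h$ centred at the rescaled pixels, and zero elsewhere, so $\|F_n\|_2=\|f_n\|$. The components of $h^{-1/2}\mathrm{Op}(\eta_n)$ act on $F_n$ as follows.

- The position components multiply by $(e^{i\sqrt hX_k}-1)/(i\sqrt h)$, evaluated at the cube centre. This has modulus at least $\frac2\pi|X_k|$ and converges locally uniformly to $X_k$.
- On any bounded set, for large $n$, the frequency components are $-i$ times forward difference quotients with step $\sqrt h$.

So (8) bounds the second moments of $|F_n|^2$ and the local $L^2$ norms of the difference quotients. By the Kolmogorov–Riesz theorem, every subsequence has a further subsequence converging in $L^2$ to a unit vector $F$.

The displayed actions converge weakly to $\mathbf DF$ on bounded sets. Lower semicontinuity in (8) gives $q_G(F)\le(1+\varepsilon)^2\,2\kappa(\zeta_0)$. By the spectral gap, $F$ is within $C\sqrt\varepsilon$ of $e^{i\theta}F_{\Gamma(\zeta_0)}$ for some $\theta$, where $C$ depends only on $G$.

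Using continuity of $\Gamma$, we conclude that $\limsup_n\inf_\theta\|v_n-\gamma_{\zeta_n,\theta}\|\le C'\sqrt\varepsilon$. The centres $\zeta_n$ do not depend on $\varepsilon$, so we may let $\varepsilon\to0$. ∎

## D Gabor Codes Attain the Bound

### D.1 Two Facts about Wave Packets

**Expansion.** Let $F$ range over a bounded subset of $C_c^\infty$. Uniformly in $\zeta$, Riemann sums give $\|W_\zeta F\|\to\|F\|_2$. Also, uniformly for $b$ bounded in $C^\infty$,
$$\mathrm{Op}(b)W_\zeta F=b(\zeta)W_\zeta F+\sqrt h\,W_\zeta[\nabla b(\zeta)\cdot\mathbf DF]+O(h).\tag{9}$$
To see this, note that for $|l|+|r|\le h^{-1/2}$ and large $n$,
$$E_{l,r}W_\zeta F=e^{il\cdot x+ir\cdot\xi}\,W_\zeta\big[e^{il\cdot(\sqrt hX+hr)}F(X+\sqrt hr)\big].$$
Taylor's theorem gives (9) for $E_{l,r}$, with error $O(h(|l|+|r|)^2)$. For larger $(l,r)$ this error bound is trivial. Now sum the Fourier series.

**Tight Frames.** For a unit vector $F\in C_c^\infty$ and large $n$,
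$$N\int W_\zeta F\,(W_\zeta F)^*\,d\varrho(\zeta)=I\tag{10}$$
holds with $d\varrho=d\zeta$. Integrating over $\xi$ removes the off-diagonal entries, and integrating over $x$ evaluates the diagonal.

There is also a version with $O(N)$ points. Suppose $F$ is supported in $[-\ell,\ell]^d$, and put
$$F^\delta=F\Big/\Big(\delta^d\sum_{l\in\mathbb Z^d}|F(\cdot-\delta l)|^2\Big)^{1/2}.$$
By Poisson summation, $F^\delta\to F$ in $C_c^\infty$ as $\delta\to0$. Fix a small $\delta$, and choose $\delta_n\to\delta$ so that $2\pi/(\sqrt h\delta_n)$ is an integer. Let $\varrho$ be uniform on the grid
$$x\in\sqrt h\,\delta_n\mathbb Z^d,\qquad\xi\in(2\pi/\Lambda)\mathbb Z^d,\qquad\Lambda=\lceil2\ell/\sqrt h\rceil+1 .$$
Averaging over these frequencies again removes the off-diagonal entries. The identity $\delta_n^d\sum_l|F^{\delta_n}(\cdot-\delta_nl)|^2=1$ then gives (10) for the window $F^{\delta_n}$. The grid has $O(N)$ points and becomes equidistributed.

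### D.2 The Construction

**Lemma 6.** *Let the ensemble be smooth and $\varepsilon>0$. There are finitely many families of vectors $f_{\alpha,\zeta}$, and probability measures $\varrho_\alpha$, such that*
$$N\sum_\alpha\int f_{\alpha,\zeta}f_{\alpha,\zeta}^*\,d\varrho_\alpha=M,\qquad\frac N{\mathrm{Tr}M}\sum_\alpha\int Q_\zeta(f_{\alpha,\zeta})\,d\varrho_\alpha\le h(\bar\kappa+\varepsilon)+o(h).$$
*The $\varrho_\alpha$ can all be taken to be $d\zeta$, or all to be supported on $O(N)$ points.*

*Proof.* By section C.1 and continuity of $G$ and $\kappa$, there is a finite open cover $V_\alpha$ of $\mathcal Z$, with unit windows $F_\alpha\in C_c^\infty$, such that $q_{G(\zeta)}(F_\alpha)\le2\kappa(\zeta)+\varepsilon$ on $V_\alpha$. In the grid version, replace each window by $F_\alpha^{\delta_n}$. For small $\delta$ this costs at most another $\varepsilon$.

Choose smooth real $\chi_\alpha$ supported in $V_\alpha$ with $\sum\chi_\alpha^2=1$. By (A1), $\Xi=\sum_\alpha\mathrm{Op}(\chi_\alpha)\mathrm{Op}(\chi_\alpha)^*=I+O(h)$. Define
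$$f_{\alpha,\zeta}=M^{1/2}\,\Xi^{-1/2}\,\mathrm{Op}(\chi_\alpha)W_\zeta F_\alpha=\mathrm{Op}(\sqrt m\chi_\alpha)W_\zeta F_\alpha+O(h).$$
The first claim follows from (10).

For the second, apply (9) to the symbol $(s-s(\zeta))\sqrt m\chi_\alpha$, which vanishes at $\zeta$. This gives
$$(S-s(\zeta))f_{\alpha,\zeta}=\sqrt{h\,m(\zeta)}\,\chi_\alpha(\zeta)\,W_\zeta[\nabla s(\zeta)\cdot\mathbf DF_\alpha]+O(h).$$
Hence, uniformly in $\zeta$,
$$Q_\zeta(f_{\alpha,\zeta})=\tfrac h2\,m\chi_\alpha^2\,q_{G(\zeta)}(F_\alpha)+o(h)\le h\,m\chi_\alpha^2(\kappa+\varepsilon)+o(h).$$
Integrate, sum over $\alpha$, and use $\mathrm{Tr}M/N\to\int m$. ∎

### D.3 Proof of Theorem 2

(a) Along any subsequence with $\mathcal E/h$ bounded, Lemmas 3 and 4 give a further subsequence on which
$$\liminf\mathcal E/h\ge\langle\varphi\rangle\ge\Big\langle\int\kappa\,d\mu\Big\rangle=\bar\kappa.\tag{11}$$
This proves the lower bound.

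For the upper bound, apply Lemma 2(b) to the real and imaginary parts of the suitably scaled grid vectors in Lemma 6. For each $\varepsilon$ this gives codes with $O(N)$ neurons and $\mathcal E\le h(\bar\kappa+\varepsilon)+o(h)$. If $K_n/N\to\infty$, these codes are eventually admissible.

(b) For a first-order optimal sequence, equality holds throughout (11). So $\varphi=\int\kappa\,d\mu$ almost surely.

By (6), $\mu$ is carried by a pair $\{\zeta,\bar\zeta\}$, and $G(\zeta)\succ0$ almost surely. Reflection changes the sign of $J$, so $\kappa(\bar\zeta)=\kappa(\zeta)$. Thus Lemma 5 applies almost surely.

It follows that $v_j$ is within $o(1)$ of a matched Gabor function whose centre is within $o(1)$ of the centre from Theorem 1. The same holds for $\hat u_j$ and $w_j/\|w_j\|$. This is true along a subsequence of every subsequence, so it holds in probability along the whole sequence. ∎

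## E Necessity

### E.1 Proof of Theorem 3(a)

In the smooth case, use Lemma 6 with $\varrho_\alpha=d\zeta$. In general, use the single family $f_\zeta=M^{1/2}W_\zeta F$, for which $\sup_\zeta Q_\zeta(f_\zeta)\to0$ by (9) and Lemma 1(b).

Draw $(\alpha,\zeta)$ with density $N\|f_{\alpha,\zeta}\|^2/\mathrm{Tr}M$. Select the real or imaginary part of $f_{\alpha,\zeta}$ with probability proportional to its squared norm, and normalise it to get $v$. Writing $\langle\cdot\rangle$ for this average, we have:

- $\langle vv^T\rangle=M/\mathrm{Tr}M$;
- $\langle Q_\zeta(v)\rangle=o(1)$, and it is at most $h(\bar\kappa+\varepsilon)+o(h)$ in the smooth case;
- $\langle\Delta(v,\zeta)^2\rangle\to0$, because $\|f\|^2\Delta(f,\zeta)^2$ splits over real and imaginary parts;
- the density of $\zeta$ converges uniformly to $m/\int m$.

Let $(v',\zeta')$ be a conditionally independent copy of $(v,\zeta)$, given the element $s(\zeta)\in L^2$. Put $v''=(v\pm v')/\sqrt2$, with an independent fair sign. The form $Q_\zeta$ depends only on $s(\zeta)$, so $Q_\zeta=Q_{\zeta'}$. The cross terms average to zero, and so
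$$\langle v''v''^T\rangle=M/\mathrm{Tr}M,\qquad\langle Q_\zeta(v'')\rangle=\langle Q_\zeta(v)\rangle .$$

We claim that $\zeta'$ is often far from both $\zeta$ and $\bar\zeta$. First suppose that $\zeta$ is uniform. If $\zeta'\in\{\zeta,\bar\zeta\}$ almost surely, then for almost every $\zeta$ the conditional law given $s(\zeta)$ is carried by $\{\zeta,\bar\zeta\}$. The set of such $\zeta$ would satisfy Definition 2, contrary to assumption.

So there is $\delta>0$ such that $\operatorname{dist}(\zeta',\{\zeta,\bar\zeta\})\ge\delta$ with positive probability. The actual density of $\zeta$ lies between positive constants $c$ and $C$, so the actual law of $(\zeta,\zeta')$ is at least $c^2/C$ times the law just considered. The event therefore has probability bounded below, independently of $\varepsilon$, for large $n$.

On this event, up to vanishing probability, $v$ and $v'$ concentrate on separated sets of positions or of frequencies. Then $\|v''\|\to1$, with half the energy on each set. Consequently $\inf\Delta(v'',\cdot)\ge c'\delta$ for a constant $c'>0$.

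The mean of a finite-dimensional random vector is a finite convex combination of its values. So finitely many outcomes reproduce the means of $v''v''^T$, of $Q_\zeta(v'')$, and of $\|v''\|^2$ restricted to the event $\inf\Delta(v'',\cdot)\ge c'\delta$.

Lemma 2(b) turns these outcomes into a code with excess at most $\langle Q_\zeta(v)\rangle$. A fixed share of its decoders have spread at least $c'\delta$ about every point. In the smooth case, let $\varepsilon\to0$ slowly with $n$. ∎

### E.2 Proof of Theorem 3(b)

Suppose codes with at most $RN$ neurons have $\mathcal E\to0$ and satisfy the conclusion of Theorem 2(b). Write $\gamma_j=\gamma_{\zeta_j,\theta_j}$. By (5), after discarding neurons of vanishing total share,
$$\Big\|M-\sum_jc_j\gamma_j\gamma_j^T\Big\|_*=o(N).$$
We show that so few Gabor functions cannot cover phase space this evenly.

**Spectrograms.** Let $g_\zeta=W_\zeta F_I$, where $F_I$ is the standard Gaussian. The calculation behind (10) gives $N\int g_\zeta g_\zeta^*d\zeta=(1-o(1))I$. Hence $\int|g_\zeta^*Bg_\zeta|\,d\zeta\le\|B\|_*/N$ for every symmetric $B$. Also $g_\zeta^*Mg_\zeta\to m(\zeta)$ uniformly, by Lemma 1(b).

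For an integrable function $\mathcal K$ on $\mathbb R^{2d}$, let $\mathcal K^h$ be its dilate to scale $\sqrt h$, periodised and normalised to keep the same integral. For centres in a compact set where $G\succ0$, the function $\zeta\mapsto N|g_\zeta^*\gamma_j|^2$ is within $o(1)$ in $L^1$ of
$$\tfrac12\mathcal K^h_{\zeta_j}(\zeta-\zeta_j)+\tfrac12\mathcal K^h_{\bar\zeta_j}(\zeta-\bar\zeta_j).$$
Here $\mathcal K_{\zeta'}$ is the spectrogram of $F_{\Gamma(\zeta')}$, a Gaussian probability density depending continuously on $\zeta'$. Indeed, Riemann sums give local convergence at scale $\sqrt h$ near the two centres, and both total masses tend to one.

Put $\nu_n=\frac1{2N}\sum_jc_j(\delta_{\zeta_j}+\delta_{\bar\zeta_j})$. It has at most $2RN$ atoms and converges weakly to $m\,d\zeta$. Combining the preceding facts gives
$$\int\mathcal K^h_{\zeta'}(\cdot-\zeta')\,d\nu_n(\zeta')\to m\quad\text{in }L^1(\mathcal Z).\tag{12}$$

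**Restricting to a Ball.** Along a subsequence, the counting measure of the atoms, divided by $N$, converges to a finite measure. At almost every point this measure has finite upper density. Choose such a point $\zeta_0$ with $G(\zeta_0)\succ0$. There is then a constant $C_0$ such that each small ball $V$ about $\zeta_0$ eventually contains at most $C_0N|V|$ atoms.

Let $\nu_n^V$ be the restriction of $\nu_n$ to $V$, and let $\mathcal K=\mathcal K_{\zeta_0}$. Put $\omega(V)=\sup_{\zeta\in V}\|\mathcal K_\zeta-\mathcal K\|_1$, which tends to zero as $V$ shrinks. The boundary of $V$ is null, so (12) gives
$$\limsup_n\|\mathcal K^h*\nu_n^V-m1_V\|_1\le\omega(V)\int_Vm .$$

**Deconvolving.** Choose a probability density $\phi$ with such small support that $\phi^h*\nu_n^V$ is supported on a set of measure at most $|V|/2$. Since $h^dN$ is constant, this choice depends only on $C_0$ and $d$. Then
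$$\|\phi^h*\nu_n^V-m1_V\|_1\ge\tfrac12|V|\min m .$$

The Fourier transform of $\mathcal K$ has no zeros. By Wiener's theorem, the convolutions $\psi*\mathcal K$ with $\psi\in L^1$ are therefore dense in $L^1$. Choose $\psi$ with $\|\phi-\psi*\mathcal K\|_1\le\varepsilon$, so that also $|\int\psi-1|\le\varepsilon$. Now decompose
$$\phi^h*\nu_n^V-m1_V=(\phi-\psi*\mathcal K)^h*\nu_n^V+\psi^h*(\mathcal K^h*\nu_n^V-m1_V)+(\psi^h*m1_V-m1_V).$$
The upper limit of its $L^1$ norm is at most $(2\varepsilon+\|\psi\|_1\omega(V))\,|V|\max m$. Taking $\varepsilon$ small, and then $V$ small, contradicts the lower bound.

For the final claim, if $K_n/N$ does not tend to infinity, pass to a subsequence on which it is bounded. Optimal codes still have $\mathcal E\to0$ by Theorem 1, so the argument applies. The other direction is Theorem 2. ∎

### E.3 Proof of Corollary 2

The "only if" direction is Theorem 3(a). For the other, it suffices to show that distinguishability implies $G\succ0$ almost everywhere.

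The matrix $G$ is singular exactly where the analytic function $\det\mathbb E[\nabla s\nabla s^T]$ vanishes. So it is singular either on a null set or everywhere.

In the latter case, $s$ has constant rank less than $2d$ on some small open set disjoint from its reflection. The constant rank theorem gives local coordinates in which $s$ does not depend on one coordinate. By Fubini's theorem, $s$ is then not injective on any subset of full measure in that neighbourhood. This contradicts distinguishability. ∎
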